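\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{`Less Than One'-Shot Learning in Neural Networks:\\
Learning $N$ Classes From $\Theta(\log N)$ Real Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In `less than one'-shot learning, soft labels are used to teach a model $N$ classes with fewer than $N$ examples. Sucholutsky and Schonlau demonstrated this for a nearest-neighbor rule with hand-placed prototypes, and left open whether neural networks can do it with real samples. We prove that they can, and we determine how many samples it takes. If a high-dimensional task with well-spread inputs has similarity margin $\gamma$, then $O(\gamma^{-2}\log N)$ inputs drawn at random from the data can be given soft labels on which a two-layer ReLU network, trained by gradient flow from a small random initialization, reaches low test error. The inputs are not modified, and almost every class is absent from the training set. Under explicit conditions on the inputs, the margin is a positive constant for every task solved by a norm-bounded deep network. The sample bound is optimal: no rotation-invariant learner can improve on it, even with synthetic examples. Feature learning is essential, since kernel machines, including neural tangent kernels of any fixed depth, need $\Omega(N^{2/5})$ random real samples on a task that the network learns from $O(\log N)$. The proof rests on a global analysis of training, which shows that pairwise obtuse soft labels turn a neural network into a soft-label prototype classifier.
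\end{abstract}

\section{Introduction}

A classifier trained on hard labels has to see every class that it is expected to recognize. Soft labels remove this barrier, because one example can say something about many classes. \citet{ss19} found five synthetic soft-labeled images that train a neural network to recognize the ten MNIST digits. \citet{ss20} then named the general task `less than one'-shot (LO-shot) learning. They proved that their soft-label nearest-neighbor rule, SLaPkNN, can cut the plane into any number of regions with two prototypes.

That theorem leaves the central questions unanswered. Its classes are whatever regions the prototypes create, whereas in a learning problem the classes are given. Its prototypes are placed by hand, and its learner is not a neural network. The same paper names LO-shot learning by neural networks from a few \emph{real} samples as a major open challenge.

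We resolve this challenge for networks with one hidden layer. The answer resembles a game of twenty questions. A picture can serve as a question: does the new object look a little more like this picture than chance would suggest? The soft label of the picture lists the answer to be expected from each class. One answer is weak evidence, but about $\log N$ of them identify one class out of $N$, even if no picture shows that class. The difficulty is to make an ordinary network play this game. Unrelated inputs in dimension $d$ have similarities of order $1/\sqrt d$. At that scale a network in the kernel regime is essentially linear, and fitting a handful of training points does not determine what a feature-learning network will do. We show that the geometry of the labels can determine it. When the labels form slightly obtuse angles, the examples compete for each neuron, and exactly one example wins.

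Our Main Theorem states that $O(\gamma^{-2}\log N)$ random real samples suffice for a task of margin $\gamma$. This number does not depend on $d$. We prove a matching lower bound that covers SLaPkNN, rotation-invariant kernel machines, and fully connected networks of any depth, with arbitrary synthetic examples. We also prove an exponential gap between neural networks and kernel machines on real samples. As in all work on LO-shot learning, the labels are written by a teacher who knows the task. The learner sees only the $M$ labeled examples, and the labels do not depend on its random initialization.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the definitions and results and ends with a case study, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Related Work}\label{sec:related}

Dataset distillation \citep{wang18} searches for a small synthetic training set, and \citet{ss19} added learnable labels to it. \citet{line21} gave practical algorithms for placing LO-shot prototypes along lines. Experiments show that soft labels can teach a class missing from the training set \citep{hinton15}, that they can leak held-out data \citep{behrens25}, and that real images with good labels compete with synthetic ones \citep{bohdal20,qin24}. Our results give a setting in which random real inputs are provably as good as optimized ones, up to a constant factor.

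Most distillation theory concerns linear and kernel models \citep{izzo23,maalouf23}. For several ridge regression models, \citet{chen24} show that one point per class is necessary and sufficient to recover the original model. We go exponentially below that count by preserving decisions instead of parameters. \citet{kinoshita26} analyze distillation for two-layer networks, with scalar multi-index targets, synthetic inputs, and layerwise training from a fixed reference initialization. We know of no earlier guarantee that a gradient-trained nonlinear network learns $N$ given classes from $o(N)$ real samples.

Our analysis of training belongs to the study of neuron alignment at small initialization \citep{maennel18}. \citet{boursier22} and \citet{town26} treat orthogonal inputs with scalar labels. \citet{min25} treat orthogonally separable data with one-hot labels, under conditions on the shape of the initialization. \citet{abedsoltan26} prove that neurons specialize to clusters early in population training, and use a zero output layer as we do. Here specialization is forced by the labels. We follow it from a Gaussian initialization to convergence, accurately enough to control predictions on inputs nearly orthogonal to all training data.

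Several of our tools are borrowed. Our margin is a multiclass form of the good similarity functions of \citet{balcan08}, and Step 1 in the proof of the Main Theorem is their idea of sampling landmarks. The polynomial approximation of bounded networks follows \citet{zhang16}, and the conservation law for gradient flow is from \citet{du18}. Lower bounds through rotation invariance were used by \citet{ng04}. \citet{refinetti21} showed that kernels fail on antipodal Gaussian mixtures by acting linearly. Our version of this failure allows arbitrary soft labels.

\section{`Less Than One'-Shot Learning in Neural Networks}\label{sec:main}

The proofs of the theorems are in the appendix. We write $\sigma(u)=u^+=\max(u,0)$ and $u^-=(-u)^+$, applied entrywise. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection{Definitions}

\begin{definition}
A \textbf{task} is a distribution $P$ of pairs $(x,c)\in\R^d\times\{1,\dots,N\}$, with $N\ge2$. A \textbf{soft-labeled example} is a pair $(z,y)\in\R^d\times\R^N$. We draw the example inputs independently from a distribution $Q$. They are \textbf{real samples} if $Q$ is the distribution of $x$ under $P$.
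\end{definition}

These labels are the unrestricted soft labels of \citet{ss20}.

\begin{definition}
Fix $\tau\ge0$ and let $\tilde x=(x,\sqrt\tau\,d^{-1/4})\in\R^{d+1}$, so that the last coordinate supplies a bias. The \textbf{student network} of width $m$ is
\[
f(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot\tilde x),\qquad a_i\in\R^N,\quad w_i\in\R^{d+1},
\]
and it predicts $\argmax_c f_c(x)$. It starts from $a_i=0$ and independent $w_i\sim\mathcal N(0,\alpha^2I)$. Both layers follow \textbf{gradient flow} on $\mathcal L=\frac12\sum_{j=1}^M|r_j|^2$, where $r_j=y_j-f(z_j)$. That is, the weights are absolutely continuous and, at almost every time,
\[
\dot a_i=\sum_j\sigma(w_i\cdot\tilde z_j)\,r_j,\qquad
\dot w_i=\sum_j s_{ij}\,(a_i\cdot r_j)\,\tilde z_j,\qquad
s_{ij}\in\partial\sigma(w_i\cdot\tilde z_j).
\]
\end{definition}

Here $\partial\sigma(0)=[0,1]$. Trajectories exist for all time but need not be unique. Our results hold for all of them.

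\begin{definition}
For $\kappa\ge1$, the distribution $Q$ is \textbf{$\kappa$-spread} if $\E zz^T\preceq(\kappa/d)I$ and $\E(|z|^2-1)^2\le\kappa/d$.
\end{definition}

This is a whitening condition, intended for tasks with many classes. When each class is a cluster at constant distance from the origin, it requires $d=O(\kappa N)$ for real samples.

\begin{definition}\label{def:margin}
Let $\xi(z,x)=\sqrt d\,z\cdot x$ and $\phi(z,x)=\sigma(\xi(z,x)+\tau)$. For $\gamma,\eps\in(0,1)$, the task $P$ is \textbf{$(\gamma,\eps)$-separated} by $Q$ if there are measurable functions $\ell_1,\dots,\ell_N:\R^d\to[-1,1]$ such that the scores $h_c(x)=\E_{z\sim Q}[\ell_c(z)\phi(z,x)]$ satisfy
\[
\Pr_{(x,c)\sim P}\Big[\,|x|\le2\ \text{ and }\ h_c(x)\ge\max_{c'\ne c}h_{c'}(x)+\gamma\,\Big]\ge1-\eps .
\]
\end{definition}

One can read $\ell_c(z)$ as the resemblance of $z$ to class $c$. Theorem~\ref{thm:teachers} derives this similarity margin from an ordinary margin.

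\subsection{Obtuse Labels and Two-Layer Networks}

We first identify the function that the student learns. Let $H_\nu=(1+\nu)I-\nu\one\one^T$. This is the Gram matrix of $M$ unit vectors whose pairwise inner products equal $-\nu$.

\begin{theorem}[\textbf{Networks Become Prototype Classifiers}]\label{thm:flow}
There is an absolute constant $C_0$ with the following property. Let $M\ge2$, $0<\nu\le1/(4M)$, $0<\eps<1$ and $m\ge2M\log(2M/\eps)$. Let
\[
\Lambda\ge \frac{C_0Mm}{\nu\eps}+\log(d+1),\qquad \Lambda^2\le\log(1/\alpha)\le\Lambda^3 .
\]
Suppose that $\tilde Z=[\tilde z_1,\dots,\tilde z_M]$ and $Y=[y_1,\dots,y_M]$ satisfy $\|\tilde Z^T\tilde Z-I\|\le\Lambda^{-C_0}$ and $Y^TY=H_\nu$. With probability at least $1-\eps$ over the initialization, every trajectory converges to zero loss, and for all $t\ge2\log(1/\alpha)$ and all $x$,
\begin{equation}\label{eq:proto}
f(x)=Y\big(\sigma(\tilde Z^T\tilde x)+e(x)\big),\qquad
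|e(x)|\le\Lambda^{-2}\big(|\tilde Z^T\tilde x|+|\tilde x|/d\big).
\end{equation}
\end{theorem}

The trained network is therefore close to $\sum_jy_j\,\sigma(\tilde z_j\cdot\tilde x)$. Like SLaPkNN, it adds up the soft labels, weighted by similarity. The error is small relative to the similarities themselves, even though these are of order $1/\sqrt d$.

We next need labels that both describe the task and have Gram matrix $H_\nu$. Put
\[
r=\lfloor\eps N/M\rfloor,\qquad \lambda=72M^2/\eps,\qquad \nu=1/(4\lambda M).
\]
Reserve the $rM$ least likely classes and list them last. Their coordinates are used to adjust the angles between labels, and we count all their test points as errors. For every other class let $A_{cj}=2+\ell_c(z_j)$. The labels are the columns of
\begin{equation}\label{eq:labels}
Y=\frac1{\lambda\sqrt r}\begin{bmatrix}A\\ D\\ \vdots\\ D\end{bmatrix},
\qquad D=-\Big(\lambda^2H_\nu-\tfrac1rA^TA\Big)^{1/2},
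\end{equation}
where $D$ appears $r$ times.

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $Q$ be $\kappa$-spread, let $0\le\tau\le\sqrt\kappa$, and let $P$ be $(\gamma,\eps)$-separated by $Q$. Set
\[
M=\Big\lceil \frac{C\kappa}{\gamma^{2}}\Big(\log N+\frac1\eps\Big)\Big\rceil ,
\]
and suppose that $N\ge M/\eps$, $m\ge2M\log(2M/\eps)$ and $d\ge m^C$. Draw $M$ inputs from $Q$, label them by \eqref{eq:labels}, and train the student with $\alpha=e^{-\Lambda^2}$, where $\Lambda=m^8+\log(d+1)$. With probability at least $1-6\eps$ over the inputs, the initialization and a fresh pair $(x,c)\sim P$, the student classifies $x$ correctly at all times $t\ge2\Lambda^2$.
\end{theorem}

For fixed $\kappa,\gamma,\eps$, the student needs $O(\log N)$ examples and width $O(\log N\log\log N)$. The dimension only has to exceed a power of $\log N$, and the training time is polylogarithmic in $N$ and $d$. By comparison, a learner that treats class names symmetrically and receives $M$ hard labels predicts all unseen classes with equal probability. Its accuracy on a balanced task is then at most $(M+1)/N$.

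\subsection{Tasks Defined by Deep Networks}

We now show that the margin condition holds for a broad family of tasks. A \emph{$K$-bounded teacher} is a ReLU network with $N$ outputs, depth at most $K$ and any width, subject to three bounds. Each first-layer weight vector has Euclidean norm at most $K$, each later unit has incoming weights of $\ell_1$ norm at most $K$, and each bias has absolute value at most $K$. For example, a teacher can score each class by the best of a bounded number of cluster centers.

\begin{theorem}[\textbf{From Teacher Margin to Similarity Margin}]\label{thm:teachers}
Fix $K,\kappa\ge1$, $s>0$ and $0<V\le4\kappa$, and let $\tau=\sqrt V/2$. There are $\gamma,\beta>0$, depending only on $K,\kappa,s,V$, for which the following holds. Let $Q$ be $\kappa$-spread and be the law of $z_0+sg/\sqrt d$, where $g\sim\mathcal N(0,I)$ is independent of $z_0$. Let $f^*$ be a $K$-bounded teacher. Suppose that, with probability at least $1-\eps$ over $(x,c)\sim P$,
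\begin{enumerate}
\item[(i)] $1/2\le|x|\le2$ and $f^*_c(x)\ge\max_{c'\ne c}f^*_{c'}(x)+1$, and
\item[(ii)] the law of $\xi(z,x)$ under $z\sim Q$ is within $1$-Wasserstein distance $\beta$ of $\mathcal N(0,V)$.
\end{enumerate}
Then $P$ is $(\gamma,\eps)$-separated by $Q$. If $f^*_c(x)=w^*_c\cdot x$ with $|w_c^*|\le K$, condition (ii) is not needed.
\end{theorem}

Since $\gamma$ depends on neither $N$ nor $d$, the Main Theorem gives the following.

\begin{corollary}\label{cor:log}
Fix $K,\kappa,s,V,\eps$, let $N$ be large, and let $d$ exceed a suitable power of $\log N$. In each case below, $O(\log N)$ soft-labeled examples train the student to expected error at most $6\eps$.
\begin{enumerate}
\item[(a)] The examples are real samples, the inputs are $\kappa$-spread with a Gaussian component of size $s$ as above, and a linear teacher satisfies (i) with probability $1-\eps$.
\item[(b)] The examples and inputs are as in (a), and (i) and (ii) hold with probability $1-\eps$ for some $K$-bounded teacher.
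\item[(c)] The examples are pure noise from $\mathcal N(0,I/d)$, and $P$ is any task on the unit sphere for which a $K$-bounded teacher satisfies (i) with probability $1-\eps$.
\end{enumerate}
\end{corollary}

In case (c), $Q$ is $2$-spread and (ii) holds exactly with $s=V=1$. For real samples, the assumption of variation within classes cannot simply be removed. Suppose that $d=N$ and that class $c$ is the single point $e_c$, with all classes equally likely. This task is $1$-spread and linearly separable. A rotation-invariant learner (Definition~\ref{def:inv}) behaves identically on all unseen points $e_c$, so $M$ real samples give accuracy at most $(M+1)/N$. The incidental details of real samples are what allow them to describe other classes.

\subsection{Robustness}

The resemblances in the labels need not be precise. One noisy bit per class and example is enough.

\begin{corollary}\label{cor:bits}
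Replace each $\ell_c(z_j)$ by a random sign with that mean, and flip it with probability $p<1/2$, independently for all $c$ and $j$. Build the labels \eqref{eq:labels} from the resulting signs. The Main Theorem then holds with $(1-2p)\gamma$ in place of $\gamma$ in the definition of $M$.
\end{corollary}

\subsection{Case Study: Gaussian Clusters}

Two simple tasks show that the sample bound is sharp and that the choice of learner matters. Let $d=N$, $0<\Delta\le1/2$ and $s=\sqrt{1-\Delta^2}$. Let $c$ be uniform and $g\sim\mathcal N(0,I)$, and define
\[
P_\Delta:\ x=\Delta e_c+sg/\sqrt d,\qquad\qquad
P_\Delta^\pm:\ x=\pm\Delta e_c+sg/\sqrt d ,
\]
with a uniform random sign. In both tasks $\E xx^T=I/d$ and $\operatorname{Var}|x|^2=2(1-\Delta^4)/d$, so the inputs are $2$-spread.

\begin{definition}\label{def:inv}
A possibly randomized learner is \textbf{rotation-invariant} if applying one orthogonal map to all example inputs and to the test input leaves the distribution of its prediction unchanged.
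\end{definition}

Examples are SLaPkNN for every $k$, kernel machines based on distances or inner products, and fully connected networks of any size trained by stochastic gradient descent from an isotropic Gaussian first layer. Our student is another.

\begin{theorem}[\textbf{Optimality}]\label{thm:lower}
Fix $\eps\in(0,1)$. For large $N$ and $N^{-1/4}\le\Delta\le1/2$, the task $P_\Delta$ is $(\Delta/25,\eps)$-separated by its own input distribution, with $\tau=0$. If a rotation-invariant learner reaches accuracy $1/2$ on $P_\Delta$ from any $M$ soft-labeled examples, real or synthetic, then
\[
M\ge\frac{\log N}{4\Delta^2}.
\]
\end{theorem}

The Main Theorem applies to $P_\Delta$ when $\Delta\ge N^{-a}$, for a small absolute constant $a>0$. In this range the number of examples needed is $\Theta(\gamma^{-2}\log N)$. In particular, the two prototypes of \citet{ss20} cannot be replaced by any fixed number once the classes are given in advance.

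For the second task we compare the student with kernel machines. Fix a function $\mathcal K$ that is $C^2$ near $0$ and has $\mathcal K'(0)\ne0$. A \emph{kernel rule} predicts
\[
\argmax_c\Big[A_{c0}+\sum_{j=1}^MA_{cj}\,\mathcal K\Big(\frac{z_j\cdot x}{|z_j||x|}\Big)\Big],
\]
with ties going to the smallest index. Its coefficients may be arbitrary functions of the sampled inputs, so every choice of soft labels is allowed. On normalized inputs this covers Gaussian and Laplace kernels of fixed bandwidth, SLaPkNN with $k=M$, and the neural tangent kernel of a fully connected ReLU network of any fixed depth.

\begin{theorem}[\textbf{Networks Versus Kernels}]\label{thm:kernel}
On $P^\pm_{1/2}$, the student reaches any fixed accuracy below $1$ from $O(\log N)$ random real samples. Every kernel rule built on $M=o(N^{2/5})$ random real samples has expected accuracy at most $1/2+o(1)$.
\end{theorem}

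On this task, high accuracy requires linearly many hard labels. With soft labels on random real samples, a kernel machine requires polynomially many, and a neural network requires only logarithmically many.

\section{Conclusion}\label{sec:conclusion}

A neural network can learn $N$ classes from $O(\gamma^{-2}\log N)$ unmodified real samples, and this order cannot be improved by synthesizing the examples or by changing to another rotation-invariant learner. The soft labels do two jobs. Their entries describe the classes, and the angles between them decide which features the network learns.

The result has limits. The teacher may be deep, but the student has one hidden layer and follows gradient flow from a very small initialization. We have not optimized the exponents, so the guarantees are asymptotic in nature. Each label has $N$ entries, and the saving is therefore in examples, not in annotation. Natural next steps are to treat deep students and probabilistic labels with the cross-entropy loss, and to decide when a teacher's own outputs can replace the designed labels.

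\appendix
\section{Proof of Theorem~\ref{thm:flow}}

We take $C_0$ large. Constants written $C_1$ or $O(\cdot)$ in this proof are absolute and independent of $C_0$. Put $G=\tilde Z^T\tilde Z$, $H=H_\nu$ and $\delta=\Lambda^{-C_0}$. The eigenvalues of $H$ lie in $[3/4,9/8]$, and $\Lambda\ge4C_0M^2m/\eps$. Differential relations hold almost everywhere. An absolutely continuous function has derivative zero almost everywhere on its zero set, so $\frac{d}{dt}u^+=1_{u>0}\,\dot u=s\dot u$ for any $s\in\partial\sigma(u)$.

\paragraph{Coordinates.}
The components of the $a_i$ orthogonal to the range of $Y$ solve a homogeneous linear equation and start at zero. Hence $a_i=Yb_i$ with $b_i\in\R^M$. Set
\[
u_i=\tilde Z^Tw_i,\qquad v_i=Hb_i,\qquad F=\sum_ib_i(u_i^+)^T,\qquad R=I-F,\qquad S_i=\operatorname{diag}(s_{i1},\dots,s_{iM}).
\]
Then $r_j=YRe_j$, and the flow becomes
\begin{equation}\label{eq:flow}
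\dot b_i=Ru_i^+,\qquad \dot u_i=GS_iR^Tv_i .
\end{equation}
The part of $w_i$ orthogonal to the range of $\tilde Z$ does not move. We record two consequences of \eqref{eq:flow}:
\begin{equation}\label{eq:cons}
u_i^TG^{-1}u_i-b_i^THb_i\ \text{ is constant},\qquad\qquad
\Big|\frac{d}{dt}u_i^-\Big|\le\delta\,|R^Tv_i| .
\end{equation}
The first holds because $S_iu_i=u_i^+$. The second holds because $s_{ik}=0$ when $u_{ik}<0$, so only $G-I$ moves such a coordinate.

\paragraph{Initialization.}
Call neuron $i$ \emph{live} if $u_i(0)$ has a positive coordinate, and call the index $j(i)$ of its largest coordinate its \emph{leader}. Let $I_j$ be the set of live neurons with leader $j$. With probability at least $1-\eps$:
\begin{enumerate}
\item[(a)] $|u_i(0)|\le\Lambda\alpha$ for all $i$, and $\sum_i|w_i(0)|^2\le\Lambda^2\alpha^2(d+1)$;
\item[(b)] for each $i$, the numbers $0,u_{i1}(0),\dots,u_{iM}(0)$ are pairwise at least $\alpha/\Lambda$ apart;
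\item[(c)] every $I_j$ is nonempty.
\end{enumerate}
Indeed, (a) fails with probability $O(mM/\Lambda^2)$ by Markov's inequality. The vectors $u_i(0)/\alpha$ are independent $\mathcal N(0,G)$. By Pinsker's inequality, replacing $G$ by $I$ changes probabilities by at most $\delta\sqrt{mM}$. After this replacement, (b) fails with probability at most $mM^2/\Lambda$, and (c) with probability at most $Me^{-m/(2M)}\le\eps/2$.

Assume (a)--(c). A neuron that is not live has $u_i<0$ and $b_i=0$. It never moves and contributes nothing, so we discard it. Define
\[
t_1=\Lambda\log\Lambda,\qquad t_2=\log(1/\alpha)-5\log\Lambda,\qquad t_3=t_2+14\log\Lambda .
\]
Then $t_1<t_2\le\Lambda^3$ and $t_3\le2\log(1/\alpha)$.

\paragraph{Step 1: the leader stays ahead.}
When discussing one neuron we drop the index $i$, call its leader $1$, and use subscripts for coordinates. Consider the maximal initial subinterval of $[0,t_2]$ on which $\|F\|\le\Lambda^{-5}$ and every neuron satisfies
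\begin{equation}\label{eq:boot}
u_1>0,\qquad u_k\le u_1\ \ (k\ne1),\qquad |v|\le6\sqrt M\,u_1 .
\end{equation}
All these inequalities are strict at time $0$. We show that they remain strict, so that the subinterval is all of $[0,t_2]$.

Let $\omega=\sqrt{1+\nu}$, $\theta=\Lambda^{-4}$ and $T=\sum_ku_k^+$. Note that $T\ge u_1$ and $\nu T\le u_1/4$. We write $\pm b$ for a quantity of absolute value at most $b$. By \eqref{eq:flow}, $|\dot u-Sv|\le3\Lambda^{-5}|v|$ and $|\dot v-Hu^+|\le2\Lambda^{-5}|u^+|$. Therefore
\begin{equation}\label{eq:early}
\dot u_k=v_k\pm\tfrac13\theta u_1\quad\text{if }u_k>0,\qquad\qquad
\dot v_k=\omega^2u_k^+-\nu T\pm\tfrac13\theta u_1 .
\end{equation}
We have $\dot v_1\ge u_1/2$, $|\dot v|\le2\sqrt M u_1$ and $v(0)=0$, so $|v|\le4\sqrt M\,v_1$. It follows that $\dot u_1\ge v_1-3\Lambda^{-5}|v|\ge0$. Next, $q=\omega u_1-v_1$ starts positive and satisfies $\dot q=-\omega q+\nu T\pm\theta u_1\ge-\omega q$. Thus
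\begin{equation}\label{eq:lead}
u_1\text{ is nondecreasing},\qquad 0\le v_1\le\omega u_1,\qquad |v|\le5\sqrt M\,u_1 .
\end{equation}

To measure the competition between examples, set $p_k=\omega u_k^++v_k$ and $\rho_k=p_k/p_1$. Then $u_1\le p_1\le2\omega u_1\le3u_1$. By \eqref{eq:early}, treating $u_k>0$ and $u_k\le0$ separately,
\[
\dot p_1=\omega p_1-\nu T\pm\theta u_1,\qquad \dot p_k\le\omega p_k^+-\nu T+\theta u_1 .
\]
Whenever $-\nu/20\le\rho_k\le1-\Lambda^{-2}/2$, this gives
\begin{equation}\label{eq:race}
p_1\dot\rho_k\le-\nu T(1-\rho_k)+\omega p_k^-+2\theta u_1\le-\tfrac12\nu T(1-\rho_k).
\end{equation}
For the last inequality, $\omega p_k^-$ is at most $\nu T/8$ and vanishes unless $1-\rho_k\ge1$, while $2\theta u_1\le\nu T(1-\rho_k)/4$.

For $k\ne1$, (a) and (b) give $0\le\rho_k(0)\le1-\Lambda^{-2}$. So $\rho_k$ decreases until it reaches $-\nu/20$, and it never again exceeds that value. In particular $p_1-p_k\ge\Lambda^{-2}u_1$. When $u_k>0$,
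\[
\tfrac{d}{dt}(u_1-u_k)=p_1-p_k-\omega(u_1-u_k)\pm\theta u_1\ge-\omega(u_1-u_k).
\]
When $u_k\le0$, the derivative of $u_1-u_k^+$ is $\dot u_1\ge0$. Hence $u_1-u_k^+$ stays positive.

Finally, $n=u_1+v_1$ lies in $[u_1,3u_1]$ and satisfies
\begin{equation}\label{eq:growth}
\dot n=n-\nu(T-u_1)\pm\theta u_1 .
\end{equation}
Since $\theta t_2\le1/\Lambda$, we get
\begin{equation}\label{eq:upper}
u_1(t)\le n(t)\le2\Lambda\alpha e^t\le2\Lambda^{-4}.
\end{equation}
Thus $\|F\|\le\sum_i|b_i||u_i^+|=O(mM\Lambda^{-8})<\Lambda^{-5}$. All the defining inequalities remain strict, so these estimates hold on $[0,t_2]$.

\paragraph{Step 2: the leader wins.}
By \eqref{eq:race}, $\log(1-\rho_k)$ grows at rate at least $\nu T/(2p_1)\ge\nu/6$ until $\rho_k$ reaches $-\nu/20$. Let $t_0$ be the time at which the last $k\ne1$ does so. Integrating for that $k$ gives
\begin{equation}\label{eq:cost}
\int_0^{t_0}\frac{\nu T}{p_1}\,dt\le2\log(2\Lambda^2),\qquad t_0\le\frac6\nu\log(2\Lambda^2).
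\end{equation}
After $t_0$, whenever $k\ne1$ and $u_k>0$,
\[
\dot u_k\le p_k-\omega u_k+\theta u_1\le-u_k-\frac{\nu}{40}\,u_1(t_0).
\]
Hence $u_k^+(t)\le u_1(t_0)e^{-(t-t_0)}$, and $u_k^+=0$ from time $t_0+40/\nu\le t_1$ until $t_2$.

The competition costs the neuron only a polynomial factor in size. Using \eqref{eq:cost} with $n\ge p_1/\omega$ before $t_0$, and the exponential decay after $t_0$,
\[
\int_0^{t_2}\frac{\nu(T-u_1)}{n}\,dt\le2\omega\log(2\Lambda^2)+\nu M\le5\log\Lambda .
\]
Now \eqref{eq:growth} and $n(0)\ge\alpha/\Lambda$ give $n(t_2)\ge\Lambda^{-11}/2$, and so
\begin{equation}\label{eq:lower}
u_1(t_2)\ge\Lambda^{-12}.
\end{equation}

The output weights specialize too. On $[t_1,t_2]$, for $k\ne j$, we have $F_{kj}=\sum_{i\in I_j}b_{ik}u_{ij}$, and $\dot b_{ik}=-F_{kj}u_{ij}$ for $i\in I_j$. Therefore
\[
\frac{d}{dt}\sum_{i\in I_j}b_{ik}^2=-2F_{kj}^2\le0 .
\]
By \eqref{eq:lead} and \eqref{eq:upper}, $(\sum_i|b_i(t_1)|^2)^{1/2}\le\Lambda^2\alpha e^{t_1}\le\delta$. So at time $t_2$ the non-leader entries of all the $b_i$ together have norm at most $\delta$. The same two bounds and \eqref{eq:cons} give $|u_i^-(t_2)|\le\Lambda\alpha+2\delta\int_0^{t_2}|v_i|\,dt\le\delta$.

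Return to one neuron at time $t_2$. Its conserved quantity in \eqref{eq:cons} lies in $[0,2\Lambda^2\alpha^2]$, so $u_1^2-b_1^2=O(\delta)$. Also $b_1=v_1+\nu\sum_{k\ne1}b_k\ge-\delta$. Together with \eqref{eq:lower}, this yields
\begin{equation}\label{eq:balanced}
|u_1(t_2)-b_1(t_2)|=O(\Lambda^{12}\delta).
\end{equation}

\paragraph{Step 3: the neurons grow and remain specialized.}
Let $U$ and $B$ have columns $u_i$ and $b_i$. For $t\ge t_2$ we compare them with the matrix $\Gamma$ whose columns are $g_ie_{j(i)}$, where
\[
g_i(t_2)=u_{i,j(i)}(t_2),\qquad \dot g_i=(1-\mu_{j(i)})\,g_i,\qquad \mu_j=\sum_{i\in I_j}g_i^2 .
\]
Then $\Gamma\Gamma^T=\operatorname{diag}(\mu_j)$ and $\dot\mu_j=2\mu_j(1-\mu_j)$. By (c), \eqref{eq:upper} and \eqref{eq:lower}, $\mu_j(t_2)\in[\Lambda^{-24},1)$. Consequently $\mu_j<1$ and $g_i\ge\Lambda^{-12}$ at all later times, and $1-\mu_j(t_3)\le\Lambda^{-4}$.

Let $\mathcal D^2=\|U^+-\Gamma\|_F^2+\|B-\Gamma\|_F^2$. Step 2 gives $\mathcal D(t_2)\le\Lambda^{13}\delta$. Define
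\[
\mathcal V_1(X,B)=(I-BX^T)^THB,\qquad \mathcal V_2(X,B)=(I-BX^T)X .
\]
On the set $\|X\|,\|B\|\le2$, both maps are Lipschitz in Frobenius norm with an absolute constant.

Suppose that $\mathcal D<\Lambda^{-12}$, so that all leader entries of $U$ are positive. We have $\dot B=\mathcal V_2(U^+,B)$ and $\dot\Gamma=\mathcal V_2(\Gamma,\Gamma)$. On the positive entries of $U$, the derivative $\dot U$ equals $\mathcal V_1(U^+,B)$ up to an error of Frobenius norm $O(\sqrt M\delta)$. On leader entries, $\mathcal V_1(\Gamma,\Gamma)$ equals $\dot\Gamma$. On any other entry $(k,i)$ it equals $-\nu(1-\mu_k)g_i\le0$, while there $\dot\Gamma=0$ and $U^+-\Gamma=U^+\ge0$. It follows that
\[
\Big\langle U^+-\Gamma,\ \frac{d}{dt}(U^+-\Gamma)\Big\rangle
\le\big\langle U^+-\Gamma,\ \mathcal V_1(U^+,B)-\mathcal V_1(\Gamma,\Gamma)\big\rangle+O(\sqrt M\delta)\,\mathcal D .
\]
Adding the corresponding identity for $B$ gives $\dot{\mathcal D}\le C_1(\mathcal D+\sqrt M\delta)$. By Gr\"onwall's inequality, $\mathcal D\le\Lambda^{14C_1+14}\delta\le\Lambda^{-13}$ up to time $t_3$, provided $C_0\ge14C_1+27$. In particular the supposition holds throughout $[t_2,t_3]$. By \eqref{eq:cons}, we also have $\|U^-(t_3)\|_F\le\sqrt m\,\delta+O(\sqrt M\delta\log\Lambda)\le\Lambda^{-13}$.

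\paragraph{Step 4: convergence.}
Let $\Gamma_*=\Gamma(t_3)$. Step 3 gives $\|R(t_3)\|_F\le\Lambda^{-3}$. As long as $\|U-\Gamma_*\|_F+\|B-\Gamma_*\|_F\le1/4$, we have $U^+(U^+)^T\succeq I/4$. Since $\mathcal L=\frac12\|YR\|_F^2$, the chain rule gives
\[
\dot{\mathcal L}=-\sum_i\big(|\dot a_i|^2+|\dot w_i|^2\big)\le-\|YRU^+\|_F^2\le-\mathcal L/2 .
\]
By \eqref{eq:flow}, $\|\dot U\|_F+\|\dot B\|_F=O(\|R\|_F)=O(\Lambda^{-3}e^{-(t-t_3)/4})$. So the weights converge, the loss tends to zero, and $\|U-\Gamma_*\|_F+\|B-\Gamma_*\|_F=O(\Lambda^{-3})$ for all $t\ge t_3$.

Let $\zeta=\tilde Z^T\tilde x$, and let $W_\perp$ collect the parts of the $w_i$ orthogonal to the range of $\tilde Z$. Then
\[
f(x)=YB\,\sigma\big(U^TG^{-1}\zeta+W_\perp^T\tilde x\big),
\qquad \Gamma_*\sigma(\Gamma_*^T\zeta)=\operatorname{diag}(\mu_j(t_3))\,\sigma(\zeta).
\]
Since $\sigma$ is $1$-Lipschitz, $|e(x)|\le O(\Lambda^{-3})|\zeta|+2\|W_\perp\|_F|\tilde x|$. By (a) and $\Lambda\ge\log(d+1)$, we have $2\|W_\perp\|_F\le2\Lambda e^{-\Lambda^2}\sqrt{d+1}\le\Lambda^{-2}/d$. This proves \eqref{eq:proto}. \qed

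\section{Proof of the Main Theorem and Corollary~\ref{cor:bits}}

We take $C$ large in terms of $C_0$. Note that $\kappa$ and $1/\eps$ are at most $M\le m$.

\paragraph{Step 1: sampling.}
Fix a pair $(x,c)$ in the event of Definition~\ref{def:margin}. Write $\phi_j=\phi(z_j,x)$ and $\phi=(\phi_1,\dots,\phi_M)$. Since $Q$ is $\kappa$-spread,
\begin{equation}\label{eq:second}
\E_z(\xi(z,x)+\tau)^2\le9\kappa .
\end{equation}
Let $X=\max_{c'}\big|\frac1M\sum_j\ell_{c'}(z_j)\phi_j-h_{c'}(x)\big|$. Symmetrization and the maximal inequality for Rademacher sums give
\[
\E X\le\frac{2\sqrt{2\log(2N)}}{M}\,\E|\phi|\le6\sqrt{\frac{2\kappa\log(2N)}M}\le\frac\gamma8 .
\]
Replacing $z_j$ by an independent copy $z_j'$ changes $X$ by at most $(\phi_j+\phi(z_j',x))/M$. The Efron--Stein inequality therefore gives $\operatorname{Var}X\le18\kappa/M$. By Chebyshev's inequality, $X\le\gamma/4$ with probability at least $1-\eps$. In that case
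\begin{equation}\label{eq:vote}
\sum_j\big(\ell_c(z_j)-\ell_{c'}(z_j)\big)\phi_j\ge\frac{\gamma M}2\quad\text{for all }c'\ne c,
\qquad\text{and hence}\qquad\sum_j\phi_j\ge\frac{\gamma M}4 .
\end{equation}

\paragraph{Step 2: the labels.}
Since $r\ge\eps N/(2M)$ and the entries of $A$ lie in $[1,3]$, we have $\|A^TA\|/r\le18M^2/\eps=\lambda/4$. Also $\lambda^2\|H_\nu-I\|\le\lambda^2\nu M=\lambda/4$. The matrix under the square root in \eqref{eq:labels} is thus within $\lambda/2$ of $\lambda^2I$. So $D$ is well defined, and
\begin{equation}\label{eq:D}
\|D+\lambda I\|\le\tfrac12,\qquad Y^TY=\frac{A^TA+rD^2}{\lambda^2r}=H_\nu .
\end{equation}

\paragraph{Step 3: training.}
We have $C_0Mm/(\nu\eps)=288C_0M^4m/\eps^2\le m^8$, so $\Lambda$ is admissible in Theorem~\ref{thm:flow}. For large $C$, the condition $d\ge m^C$ implies $d\ge\Lambda^{2C_0+2}$. For $Z=[z_1,\dots,z_M]$, the spread condition gives $\E\|Z^TZ-I\|_F^2\le2\kappa^2M^2/d$. Since $\tilde Z^T\tilde Z=Z^TZ+\tau\one\one^T/\sqrt d$, with probability at least $1-\eps$,
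\[
\|\tilde Z^T\tilde Z-I\|\le\frac{3\kappa M}{\sqrt{\eps d}}\le\frac{\Lambda}{\sqrt d}\le\Lambda^{-C_0}.
\]
Then \eqref{eq:proto} holds, except with a further probability $\eps$.

The vector $\sqrt d\,\tilde Z^T\tilde x$ has entries $\xi(z_j,x)+\tau$. By \eqref{eq:second}, its norm is at most $3\sqrt{\kappa M/\eps}\le\Lambda$ with probability at least $1-\eps$, and then $\sqrt d\,|e(x)|\le2/\Lambda$. All rows of $A$ and $D$ have norm at most $2\lambda$. So each entry of $\lambda\sqrt{rd}\,f(x)$ is within $4\lambda/\Lambda\le1$ of the corresponding entry of
\[
(A\phi,\ D\phi,\ \dots,\ D\phi).
\]

\paragraph{Step 4: prediction.}
Suppose that $c$ is not reserved. By \eqref{eq:vote}, $(A\phi)_c$ exceeds every other entry of $A\phi$ by at least $\gamma M/2$. Moreover $(A\phi)_c\ge\sum_j\phi_j$. By \eqref{eq:D} and $\phi\ge0$, every entry of $D\phi$ is at most $|\phi|/2\le\frac12\sum_j\phi_j$. Thus class $c$ leads by at least $\gamma M/8>2$, and the student predicts $c$.

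We have excluded six events of probability at most $\eps$ each: failure of the margin, one event in Step 1, three in Step 3, and the event that $c$ is reserved. The last has probability at most $rM/N\le\eps$. This proves the Main Theorem.

For Corollary~\ref{cor:bits}, the pairs consisting of $z_j$ and its vector of signs are independent and identically distributed. The signs lie in $[-1,1]$ and have conditional means $(1-2p)\ell_c(z_j)$. Step 1 therefore applies with the scores $(1-2p)h_c$, and the other steps are unchanged. \qed

\section{Proof of Theorem~\ref{thm:teachers}}

All constants in this proof depend only on $K,\kappa,s,V$.

\paragraph{Step 1: from the teacher to polynomials.}
For $p(x)=\sum_k\langle T_k,x^{\otimes k}\rangle$ with symmetric tensors $T_k$, let $\|p\|_*=\sum_k2^k\|T_k\|_F$. This norm is submultiplicative and bounds $|p(x)|$ on the ball $|x|\le2$. Each first-layer preactivation of $f^*$ has norm at most $3K$, and all preactivations are bounded by a constant on the ball.

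By the Weierstrass theorem, replace $\sigma$ by a polynomial that approximates it on a slightly larger interval than the one containing these preactivations. An affine layer multiplies the largest error by at most $K$. It multiplies the largest norm by at most $K$ and adds at most $K$. Applying a fixed polynomial keeps degrees and norms bounded. By induction on the layer, there are constants $n$ and $K_1$ and polynomials
\[
p_c(x)=\sum_{k=0}^n\langle T_{c,k},x^{\otimes k}\rangle,\qquad \|p_c\|_*\le K_1,\qquad |p_c-f_c^*|\le\tfrac18\ \text{ on the ball}.
\]

\paragraph{Step 2: from polynomials to similarities.}
Fix $x$ with $1/2\le|x|\le2$. Write $\xi=\xi(z,x)=\sqrt d\,z_0\cdot x+s\,g\cdot x$ and $\psi_x(u)=\E\sigma(\xi+u)$. The Gaussian part of $\xi$ has standard deviation at least $s/2$. So $\psi_x$ is smooth, and its derivatives of orders $1,\dots,n+1$ are bounded by a constant. Shifting the Gaussian gives, for $b\in\R^d$,
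\[
\E\big[e^{b\cdot g-|b|^2/2}\phi(z,x)\big]=\psi_x(\tau+s\,b\cdot x).
\]
Let $\mathrm{He}_k(g)$ be the $k$th Hermite tensor. Comparing derivatives at $b=0$,
\begin{equation}\label{eq:hermite}
\E\big[\langle T,\mathrm{He}_k(g)\rangle\,\phi(z,x)\big]=s^k\psi_x^{(k)}(\tau)\,\langle T,x^{\otimes k}\rangle .
\end{equation}

Define $\psi$ like $\psi_x$, with $\xi\sim\mathcal N(0,V)$. No derivative of $\psi$ vanishes at $\tau=\sqrt V/2$. Indeed, $\psi$ and $\psi'$ are positive. For $k\ge2$, $\psi^{(k)}(\tau)$ is a nonzero multiple of the scalar Hermite polynomial $\mathrm{He}_{k-2}$ at $1/2$, and a monic integer polynomial cannot vanish at $1/2$. We may therefore put
\[
J_c(g)=\sum_{k=0}^n\frac{\langle T_{c,k},\mathrm{He}_k(g)\rangle}{s^k\psi^{(k)}(\tau)} .
\]
Condition (ii) gives $\|\psi_x-\psi\|_\infty\le\beta$. Finite differences with step $\eta$ then give $|\psi_x^{(k)}(\tau)-\psi^{(k)}(\tau)|\le2^k\beta\eta^{-k}+O(\eta)$ for $k\le n$. Choose $\eta$ small and then $\beta$ small. By \eqref{eq:hermite}, $|\E[J_c\phi]-p_c(x)|\le1/16$ for every class $c$.

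\paragraph{Step 3: bounded labels.}
We have $\E\langle T,\mathrm{He}_k(g)\rangle^2=k!\,\|T\|_F^2$ for symmetric $T$, and Gaussian hypercontractivity gives $\|J_c\|_{L^4}\le3^{n/2}\|J_c\|_{L^2}$. So $\|J_c\|_{L^4}$ is at most a constant $K_2$. The function $\bar J_c(z)=\E[J_c(g)\mid z]$ obeys the same bound and has the same correlation with $\phi(z,x)$.

Let $\ell_c$ be $\bar J_c/K_3$ clipped to $[-1,1]$, where $K_3\ge1$. Then $|\bar J_c-K_3\ell_c|\le\bar J_c^2/K_3$. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\big|K_3h_c(x)-\E[J_c\phi]\big|\le3\sqrt\kappa\,K_2^2/K_3\le\tfrac1{16}
\]
for a large constant $K_3$. Altogether $|K_3h_c(x)-f_c^*(x)|\le1/4$ for every class, so $\gamma=1/(2K_3)$ works.

For a linear teacher take $J_c(g)=w_c^*\cdot g$. By \eqref{eq:hermite}, $\E[J_c\phi]=s\psi_x'(\tau)f_c^*(x)$, and the factor $s\psi_x'(\tau)$ is the same for all classes. Since $\E(\sqrt d\,z_0\cdot x)^2\le4\kappa$, we have $|\sqrt d\,z_0\cdot x|\le\sqrt{8\kappa}$ with probability at least $1/2$. Hence
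\[
\psi_x'(\tau)\ge\Pr[\xi>0]\ge\pi_0:=\tfrac12\Pr\big[\mathcal N(0,1)>2\sqrt{8\kappa}/s\big].
\]
Clipping as above, with error at most $s\pi_0/4$, gives a constant margin without (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The margin.}
Take $\ell_k(z)=\operatorname{sign}(z\cdot e_k)$. With probability $1-o(1)$, a test pair $(x,c)$ has $|x|\le2$, $x_c\ge0.9\Delta$ and $\max_{k\ne c}|x_k|\le2\sqrt{\log N/N}$, and at least a third of the $x_k$ with $k\ne c$ are nonnegative. Fix such a pair.

Write a sample as $z=\Delta e_{c'}+sg/\sqrt d$. By \eqref{eq:second}, the event $c'=k$ contributes $O(N^{-1/2})$ to $h_k(x)$. Given $c'\ne k$, we have $\ell_k(z)=\operatorname{sign}(g_k)$ and $\xi=\Xi_k+sg_kx_k$, where $\Xi_k=\Delta\sqrt d\,x_{c'}+s\sum_{l\ne k}g_lx_l$ is independent of $g_k$. Therefore
\[
h_k(x)=\frac{1-1/N}2\,\E\big[\sigma(\Xi_k+s|g_k|x_k)-\sigma(\Xi_k-s|g_k|x_k)\ \big|\ c'\ne k\big]+O(N^{-1/2}).
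\]
For $k\ne c$ this is $O(\sqrt{\log N/N})=o(\Delta)$. For $k=c$ the difference inside the expectation is nonnegative. It is at least $s|g_c|x_c$ when $\Xi_c\ge0$, which has conditional probability at least $1/6$. Since $s\ge\sqrt3/2$ and $\E|g_c|=\sqrt{2/\pi}$, we get $h_c(x)\ge\Delta/20-o(\Delta)$. The margin is thus at least $\Delta/25$ for large $N$.

\paragraph{The lower bound.}
Fix the examples, and let $\Pi$ be the orthogonal projection onto the span of their inputs. We may assume $M<N$, since otherwise the bound is immediate. Let $e$ be a unit vector with $\Pi e=0$, and let $\pi$ be the law of the prediction on the input $\Delta e+sg/\sqrt d$. Any two such vectors are related by an orthogonal map that fixes all example inputs. By rotation invariance, $\pi$ does not depend on $e$.

Let $\pi_c$ be the law of the prediction on class $c$, and choose $e$ closest to $e_c$. Then $|e_c-e|^2=2-2\sqrt{1-|\Pi e_c|^2}\le2|\Pi e_c|^2$. The data processing inequality gives
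\[
\mathrm{KL}(\pi_c\,\|\,\pi)\le\frac{N\Delta^2|e_c-e|^2}{2s^2}\le\frac43N\Delta^2|\Pi e_c|^2 .
\]
Since $\sum_c|\Pi e_c|^2\le M$, the mutual information between the class and the prediction is at most $\frac1N\sum_c\mathrm{KL}(\pi_c\,\|\,\pi)\le\frac43\Delta^2M$. By Fano's inequality the accuracy is at most $(\frac43\Delta^2M+\log2)/\log N$. This also holds after averaging over random examples. Accuracy $1/2$ therefore forces $M\ge\log N/(4\Delta^2)$ for large $N$. \qed

\section{Proof of Theorem~\ref{thm:kernel}}

\paragraph{The network.}
Here $\Delta=1/2$. The teacher $f^*_k(x)=4\sigma(x_k)+4\sigma(-x_k)$ is $8$-bounded and satisfies (i) with probability $1-o(1)$. Given $x$, the similarity to a real sample is $\xi=\pm\Delta\sqrt d\,x_{c'}+s\,g\cdot x$, with $c'$ uniform. The coordinates of $\sqrt d\,x$ are independent $\mathcal N(0,s^2)$ variables, one of which is shifted by $\pm\Delta\sqrt d$. The shift moves their empirical distribution by at most $\Delta/\sqrt d$ in Wasserstein distance. That distribution therefore converges to $\mathcal N(0,s^2)$ in this distance, in probability. Also $|x|\to1$ in probability. So (ii) holds with probability $1-o(1)$ for $V=s^2(1+\Delta^2)$, and Corollary~\ref{cor:log}(b) applies.

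\paragraph{Kernel rules.}
We use the theorem of \citet{ball93} that convex sets in $\R^M$ have standard Gaussian surface area at most $4M^{1/4}$. Integrating over the neighborhoods of a convex set, which are convex, shows that enlarging it by distance $\eta$ adds at most $4M^{1/4}\eta$ to its Gaussian measure.

Define $\xi,\Phi\in\R^M$ by
\[
\xi_j=\sqrt d\,z_j\cdot x,\qquad
\Phi_j=\frac{\sqrt d}{\mathcal K'(0)}\Big(\mathcal K\Big(\frac{z_j\cdot x}{|z_j||x|}\Big)-\mathcal K(0)\Big).
\]
Given the samples, the scores of a kernel rule are affine in $\Phi$. So the rule predicts $c$ exactly when $\Phi\in\Omega_c$, where the convex sets $\Omega_1,\dots,\Omega_N$ partition $\R^M$.

The spread condition and Markov's inequality give the following bounds in probability: $|\xi|^2=O(M)$, the norms $|x|,|z_1|,\dots,|z_M|$ are all $1+O(\sqrt{M/d})$, and $\|Z^TZ-I\|=O(M/\sqrt d)$. Taylor's theorem then gives $|\Phi-\xi|=O(M/\sqrt d)$ in probability. Since $M=o(d^{2/5})$, there is $\eta=o(M^{-1/4})$ such that $|\Phi-\xi|\le\eta$ and $Z^TZ\succeq I/2$ with probability $1-o(1)$.

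Given such samples, the class $c$ and the sign of its cluster, $\xi$ is Gaussian with covariance $s^2Z^TZ\succeq\frac38I$. By Ball's theorem, after an affine change of variables, $\xi$ lies outside $\Omega_c$ but within distance $\eta$ of it with probability $O(M^{1/4}\eta)=o(1)$. The accuracy is therefore at most $\Pr[\xi\in\Omega_c]+o(1)$.

Given only the samples and $c$, the vectors $\xi$ and $-\xi$ have the same law. If $0\notin\Omega_c$, convexity makes $\Omega_c$ and $-\Omega_c$ disjoint, so $\xi\in\Omega_c$ with conditional probability at most $1/2$. Exactly one of the sets contains $0$. Hence the accuracy is at most $1/2+1/N+o(1)$. \qed

\end{document}
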